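\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{url}

\newcommand{\CB}{\mathrm{B}}
\newcommand{\CW}{\mathrm{W}}
\newcommand{\card}[1]{\lvert #1\rvert}
\newcommand{\nxt}{\mathrm{next}}
\providecommand{\keywords}[1]{\medskip\noindent\small\textbf{\textit{Keywords---}} #1}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Winner Determination for Arc Kayles by Vertex Cover:\\ A Faster Algorithm and a Matching Conditional Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arc Kayles is a game in which two players take turns extending a matching of a graph. In Colored Arc Kayles, some edges are reserved for one of the players. For graphs with $n$ vertices and vertex cover number $\tau$, the best known bound for determining the winner is $2^{O(\tau\log\tau)}n^{O(1)}$.
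We first show that Colored Arc Kayles and Arc Kayles can be solved in time $O^*((2.9431\,\tau/\ln^2\tau)^{\tau})$ and $O^*((1.4716\,\tau/\ln^2\tau)^{\tau})$, respectively.
We then give a matching reduction to uncolored Arc Kayles. It starts from quantified Boolean formulas with $N$ variables, at most $N/\log^2N$ quantifier blocks, and bit length at most $N^3/\log^6N$.
An $O^*(\tau^{c\tau})$-time algorithm for Arc Kayles would decide these formulas in time $2^{(c+o(1))N}$. Moreover, the base of our bounds is optimal up to a constant factor unless these formulas can be decided in time $2^{N-\omega(N/\log N)}$.
Finally, the same reduction shows that Arc Kayles has no kernel of $O(\tau^{3-\varepsilon})$ bits for any $\varepsilon>0$ unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$.

\keywords{Arc Kayles, Combinatorial Game Theory, Vertex Cover, Parameterized Algorithm, Fine-Grained Reduction, Kernelization.}
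\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}
Arc Kayles is a two-player game on an undirected graph, introduced by Schaefer~\cite{Schaefer}. A move selects an edge and deletes both of its endpoints, and a player who has no edge to select loses. On subgraphs of the grid this is the domino game Cram. Hanaka, Kiya, Ono, and Yoshiwatari~\cite{HKOY} define Colored Arc Kayles, where each edge is available to the black player, to the white player, or to both. The case without shared edges is called BW-Arc Kayles, and it includes Domineering.

The vertex cover number $\tau$ is closely tied to these games. Each move deletes a vertex of the cover, so a play has at most $\tau$ moves. A complete play of Arc Kayles is a maximal matching, so it has at least $\tau/2$ moves. The winner determination is known to be fixed-parameter tractable with respect to $\tau$. In this paper, we ask what the right dependence on $\tau$ is.

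\subsection{Related work}
\subsubsection{Arc Kayles and its colored variants}
The classical complexity of these games was settled in 2026. Burke, Leman, and Tennenhouse~\cite{BLT} prove that BW-Arc Kayles is PSPACE-complete, and Tennenhouse and Yoshiwatari~\cite{TY} extend this to planar graphs of maximum degree three. Bonnet~\cite{Bonnet} proves that Arc Kayles itself is PSPACE-complete. His reduction uses at least one cover vertex per variable, so it is compatible with an algorithm that is single-exponential in $\tau$.

On the algorithmic side, Lampis and Mitsou~\cite{LM} solve Arc Kayles in time $O^*(2^{O(\tau^2)})$.\footnote{We write $O^*(f)$ for $f$ times a polynomial in the input size.} The bounds in~\cite{HKOY} are $O^*(1.4143^{\tau^2+3.17\tau})$ for Colored Arc Kayles, $O^*(1.3161^{\tau^2+4\tau})$ for BW-Arc Kayles, and $O^*(1.1893^{\tau^2+6.34\tau})$ for Arc Kayles. Hanaka, Kiya, Lampis, Ono, and Yoshiwatari~\cite{HKLOY} give a polynomial kernel for Colored Arc Kayles and derive from it the running time $O^*(2^{O(\tau\log\tau)})$. As far as we know, this is the best previous bound, and no superexponential lower bound in $\tau$ has been shown under any hypothesis.

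\subsubsection{Lower bounds on exponential running times}
Lokshtanov, Marx, and Saurabh~\cite{LMS} derive lower bounds of the form $2^{\Omega(k\log k)}$ from the Exponential Time Hypothesis, by packing logarithmically many bits into each of $k$ choices. We use this packing idea too. However, a refutation of that hypothesis was announced in October 2026~\cite{OpenAI}, so we do not base running time bounds on formulas of bounded clause width. For CNF formulas of unbounded width with $N$ variables, the existence of an $O^*(2^{(1-\varepsilon)N})$-time algorithm remains open~\cite{SH}. Our reduction accepts unbounded width, general formulas, and quantifiers, but it restricts the length of the input.

\subsection{Our contribution}
We first give an algorithm that runs in time $O^*((2.9431\,\tau/\ln^2\tau)^\tau)$ for Colored Arc Kayles, and hence for BW-Arc Kayles. For Arc Kayles it runs in time $O^*((1.4716\,\tau/\ln^2\tau)^\tau)$ (Theorem~\ref{thm:algo}). The dependence on $\tau$ is thus
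\begin{equation}\label{eq:bound}
2^{\tau\log\tau-2\tau\log\log\tau+O(\tau)}.
\end{equation}
For comparison, dynamic programming over the positions of a kernel with $O(\tau^2)$ vertices gives $2^{\tau\log\tau+O(\tau)}$. We save a factor $(\log\tau)^{(2-o(1))\tau}$ over this by reducing every position of the game, and not just the initial one.

The bound (\ref{eq:bound}) is still of the form $2^{\Theta(\tau\log\tau)}$, and our second result gives a reason for this. Call a quantified Boolean formula with $N$ variables \emph{short} if it has at most $N/\log^2N$ quantifier blocks and bit length at most $N^3/\log^6N$. We transform a short formula, in polynomial time, into an instance of uncolored Arc Kayles with
\[
\tau\le \frac{N}{\log N-3\log\log N}+O\!\left(\frac{N}{\log^2N}\right)
\]
(Theorem~\ref{thm:reduction}). On this instance our algorithm takes time $2^{N+O(N/\log N)}$, which is about the cost of exhaustive evaluation of the formula. This has three consequences (Corollary~\ref{cor:time}).
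\begin{itemize}
\item An $O^*(2^{o(\tau\log\tau)})$-time algorithm for Arc Kayles, and in particular a single-exponential one, would decide short formulas in time $2^{o(N)}$.
\item A leading coefficient smaller than $1$ in (\ref{eq:bound}) would give time $O(2^{(1-\varepsilon)N})$ for some $\varepsilon>0$.
\item Any improvement of (\ref{eq:bound}) by a factor $2^{\omega(\tau)}$ would give time $2^{N-\omega(N/\log N)}$.
\end{itemize}
We know of no algorithm that decides all short formulas within any of these bounds. Our lower bounds on the running time are conditional on there being none.

Finally, the reduction shows that Arc Kayles has no kernel of $O(\tau^{3-\varepsilon})$ bits unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$ (Corollary~\ref{cor:kernel}), whereas $O(\tau^3)$ bits suffice.

\section{Preliminaries}
\subsection{Notations and terminology}
We write $\log$ for the binary logarithm, $\ln$ for the natural logarithm, and $[k]$ for $\{1,\dots,k\}$. Graphs are simple and undirected. The subgraph of $G=(V,E)$ induced by $X\subseteq V$ is $G[X]$. A \emph{vertex cover} is a set of vertices that meets every edge, and $\tau$ is the least size of one. Circuits have gates of fan-in at most two. The size $\card{\Psi}$ of a circuit $\Psi$ counts its inputs and its gates.

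A quantified Boolean formula consists of a quantifier prefix that binds all variables, followed by a matrix. A \emph{block} is a maximal run of equal quantifiers. The matrix may be any Boolean formula over $\wedge,\vee,\neg$, or a deterministic branching program. We only use that the matrix can be evaluated on a given assignment in logarithmic space. For formulas this is a theorem of Lynch~\cite{Lynch}, and for branching programs it is immediate.

\begin{definition}
A quantified Boolean formula with $N$ variables is \emph{short} if it has at most $N/\log^2N$ blocks and its encoding has at most $N^3/\log^6N$ bits.
\end{definition}

For example, for fixed $\varepsilon>0$ and large $N$, the satisfiability of a CNF formula with $N^{2-\varepsilon}$ clauses of arbitrary width is expressed by a short formula.

\subsection{Colored Arc Kayles}
The players are $\CB$ and $\CW$, and every edge is black, white, or gray. Black edges are \emph{available} to $\CB$, white edges to $\CW$, and gray edges to both. In turn, each player selects an edge available to him and deletes its endpoints. The first player unable to move loses. Arc Kayles is the case where all edges are gray.

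Following~\cite{HKOY}, let $f_p(G)=1$ if player $p$ wins on $G$ when moving first, and $f_p(G)=0$ otherwise. With $\bar p$ denoting the opponent of $p$, we have
\begin{equation}\label{eq:rec}
f_p(G)=\bigvee_{\{u,v\}\text{ available to }p}\neg f_{\bar p}(G-u-v).
\end{equation}

For Arc Kayles we use Sprague--Grundy theory. The \emph{value} of a position is the least nonnegative integer that is not the value of a position reachable in one move. The player to move loses exactly when the value is $0$. The value of a disjoint union is the bitwise exclusive or, written $\oplus$, of the values of its parts.

By \emph{Kayles} on a graph we mean the game in which a move deletes one vertex or two adjacent vertices. On the path $P_j$ with $j$ vertices this is classical Kayles, whose values begin as follows~\cite{GS}:
\begin{equation}\label{eq:kayles}
\begin{array}{c|cccccccc}
j&0&1&2&3&4&5&6&7\\\hline
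\text{value of }P_j&0&1&2&3&1&4&3&2
\end{array}
\end{equation}
Bonnet uses the next observation for bicliques~\cite[Lemma~6]{Bonnet}.

\begin{lemma}\label{lem:leaf}
Let $C$ be a vertex cover of $H$ such that each vertex of $C$ has a neighbor of degree one outside $C$. Then Arc Kayles on $H$ and Kayles on $H[C]$ have the same value.
\end{lemma}
\begin{proof}
Selecting an edge deletes one vertex of $C$ or two adjacent vertices of $C$. Conversely, each such deletion is achieved by some edge. The surviving vertices of $C$ keep their neighbors of degree one, so the lemma follows by induction on $\card C$.
\end{proof}

\section{FPT algorithm parameterized by vertex cover}\label{sec:algo}
In this section, we evaluate (\ref{eq:rec}) while identifying positions that behave alike. The saving comes from a trade-off. When $z$ cover vertices remain, only $O(z^2)$ other vertices matter, and at most $\tau-z$ vertices outside the cover have been deleted. These two quantities cannot be at their maximum together.

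Fix a vertex cover $S$ of $G$, and let $k=\card S$ and $I=V\setminus S$. A \emph{position} is a pair $(Z,U)$ with $Z\subseteq S$ and $U\subseteq I$, which stands for the graph $G[Z\cup U]$. Each move deletes at least one vertex of $S$ and at most one of $I$. Hence every position reachable from $(S,I)$ satisfies
\begin{equation}\label{eq:deleted}
\card{I\setminus U}\le k-\card Z.
\end{equation}
For $u\in S$ and a player $p$, let $A_p(u)$ be the set of vertices $v\in I$ such that $\{u,v\}$ is an edge available to $p$.

\begin{definition}\label{def:desc}
A triple $(Z,M,R)$ with $M\subseteq Z\times\{\CB,\CW\}$ and $R\subseteq U$ \emph{describes} the position $(Z,U)$ if the following hold for all $u\in Z$ and $p\in\{\CB,\CW\}$:
\begin{enumerate}
\item[(i)] if $(u,p)\in M$, then $A_p(u)\cap(U\setminus R)=\emptyset$;
\item[(ii)] if $(u,p)\notin M$, then $\card{A_p(u)\cap(U\setminus R)}\ge\card Z$.
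\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:desc}
If one triple describes both $(Z,U)$ and $(Z,U')$, then $f_p(Z,U)=f_p(Z,U')$ for both players $p$.
\end{lemma}
\begin{proof}
Let the triple be $(Z,M,R)$. We use induction on $\card Z$. If $Z=\emptyset$, neither position has an edge. Otherwise, by (\ref{eq:rec}) and symmetry, it suffices to match each move of $p$ in $(Z,U)$ with a move of $p$ in $(Z,U')$ so that the two results have a common description. Let the move be $\{u,v\}$ with $u\in Z$. Put $Z_1=Z\setminus\{u,v\}$ and $M_1=M\cap(Z_1\times\{\CB,\CW\})$.

If $v\in Z\cup R$, the same move is possible in $(Z,U')$. The sets $U\setminus R$ and $U'\setminus R$ lose no vertex, so $(Z_1,M_1,R\setminus\{v\})$ describes both results.

If $v\in U\setminus R$, then $(u,p)\notin M$ by (i). By (ii), there is a vertex $v'\in A_p(u)\cap(U'\setminus R)$, and we match the move with $\{u,v'\}$. Each set in (ii) loses at most one vertex, and $\card{Z_1}=\card Z-1$. Thus $(Z_1,M_1,R)$ describes both results.
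\end{proof}

We compute one description of $(Z,U)$ greedily. Start with $M=R=\emptyset$. As long as some pair $(u,p)\notin M$ with $u\in Z$ violates (ii), take the first such pair in a fixed order, add it to $M$, and add $A_p(u)\cap U$ to $R$. The final triple describes $(Z,U)$, and we call it the \emph{signature} of the position.

Each step adds fewer than $\card Z$ new vertices to $R$. In Arc Kayles we have $A_\CB(u)=A_\CW(u)$, so at most one step per vertex $u$ adds anything. Let $\gamma=1$ for Arc Kayles and $\gamma=2$ for Colored Arc Kayles. Then every signature satisfies
\begin{equation}\label{eq:sig}
\card R\le\gamma\card Z^2\qquad\text{and}\qquad R=U\cap K_M,\quad\text{where } K_M=\bigcup_{(u,p)\in M}A_p(u).
\end{equation}

\begin{lemma}\label{lem:count}
As $k\to\infty$, the number of signatures of positions reachable from $(S,I)$ is at most
\[
\left(\Bigl(\frac{4\gamma}{e}+o(1)\Bigr)\frac{k}{\ln^2k}\right)^{k}.
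\]
\end{lemma}
\begin{proof}
There is one signature with $Z=\emptyset$. Fix $z\in[k]$, put $x=z/k$ and $j=k-z$, and consider the signatures with $\card Z=z$. The pair $(Z,M)$ can be chosen in at most $\binom kz4^z\le(4e/x)^{xk}$ ways, and it determines $K_M$.

By (\ref{eq:deleted}) and (\ref{eq:sig}), the set $R$ arises from $K_M$ by removing at most $j$ vertices. In particular, only pairs with $\card{K_M}\le\gamma z^2+j$ occur. For $j\ge1$, the number of choices of $R$ is therefore at most
\[
\sum_{i=0}^{j}\binom{\gamma z^2+j}{i}\le\left(\frac{e(\gamma z^2+j)}{j}\right)^{j}\le e^j\left(\frac kj\right)^{j}(1+\gamma x^2k)^j\le e^k(1+\gamma x^2k)^{j},
\]
where we use $(k/j)^j=(1+z/j)^j\le e^z$. The last bound also holds for $j=0$. Hence there are at most $\phi(x)^k$ signatures with $\card Z=z$, where
\[
\phi(x)=e\,(4e/x)^{x}\,(1+\gamma x^2k)^{1-x}.
\]

If $x\ge1/\sqrt{\ln k}$, then $(4e/x)^x\le4e$ gives $\phi(x)=O(k\,e^{-\sqrt{\ln k}})=o(k/\ln^2k)$.
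If $x<1/\sqrt{\ln k}$, then both $(4e/x)^x$ and $x^{-2x}$ are $1+o(1)$, uniformly in $x$. Moreover,
\[
(1+\gamma x^2k)^{1-x}\le1+(\gamma x^2k)^{1-x}\le1+\gamma k\,x^{-2x}\cdot x^2e^{-x\ln k}.
\]
The function $x^2e^{-x\ln k}$ has its maximum $4/(e^2\ln^2k)$ at $x=2/\ln k$. Thus $\phi(x)\le(4\gamma/e+o(1))k/\ln^2k$ in both cases. Summing over $z$ costs a factor $k+1=(1+o(1))^k$.
\end{proof}

\begin{theorem}\label{thm:algo}
On graphs with vertex cover number $\tau\ge2$, Colored Arc Kayles can be solved in time $O^*((2.9431\,\tau/\ln^2\tau)^\tau)$, and Arc Kayles in time $O^*((1.4716\,\tau/\ln^2\tau)^\tau)$.
\end{theorem}
\begin{proof}
Find a minimum vertex cover $S$ in time $O^*(2^\tau)$ by branching on edges. Then evaluate (\ref{eq:rec}) recursively from $(S,I)$, keeping a trie whose keys consist of a signature and the player to move. A call first computes its key. If the key is stored, the call returns the stored answer, which is correct by Lemma~\ref{lem:desc}. Otherwise it evaluates all moves and stores the result.

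Since $\card Z$ decreases along the recursion, a key is never requested while it is being evaluated. So each key is expanded at most once, at polynomial cost. The theorem follows from Lemma~\ref{lem:count}, because $8/e<2.9431$ and $4/e<1.4716$.
\end{proof}

The next theorem shows that our analysis of this algorithm is tight, including the constants $4/e$ and $8/e$.

\begin{theorem}\label{thm:tight}
For both games and all large $k$, there is an instance with $\tau=k$ on which the algorithm stores at least $((4\gamma/e-o(1))k/\ln^2k)^k$ signatures.
\end{theorem}
\begin{proof}
Let $z=\lceil2k/\ln k\rceil$ and take $z$ disjoint stars. For Arc Kayles each star has $z-1$ gray edges. For Colored Arc Kayles it has $z-1$ black and $z-1$ white edges. Add $k-z$ vertices, each joined to all leaves of the stars by gray edges. The centers and the added vertices form a vertex cover $S$ of size $k$. For large $k$, the set $S$ can be matched into the leaves even after any one leaf is removed. Hence $S$ is the unique minimum vertex cover.

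If $Z$ contains all centers, then every pair $(u,p)$ with $u$ a center violates (ii), so the signature of $(Z,U)$ has $R=U$. Such a position shares its signature with no other position. The algorithm therefore visits every way of matching the added vertices to leaves. By Stirling's formula, it stores at least
\[
\binom{\gamma z(z-1)}{k-z}\ge\theta^{k-z},\qquad\theta=(4\gamma e-o(1))\frac{k}{\ln^2k},
\]
signatures. Finally, $\theta^z\le k^z\le k\,e^{2k}$ for large $k$.
\end{proof}

\begin{remark}\label{rem:kernel}
Lemma~\ref{lem:desc} also yields a kernel. Take a vertex cover $S$ with $k\le2\tau$, and let $(S,M,R)$ be the signature of $(S,I)$. Keep $S\cup R$ and, for each $(u,p)\notin M$, keep $k$ vertices of $A_p(u)\setminus R$. The same triple describes the resulting position, which has $O(\tau^2)$ vertices and can be encoded in $O(\tau^3)$ bits. Polynomial kernelization of this game is due to Hanaka et al.~\cite{HKLOY}, and we claim no novelty for it. What is new above is the use of a shrinking threshold throughout the play, together with the count in Lemma~\ref{lem:count}.
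\end{remark}

\section{Conditional lower bound for Arc Kayles}\label{sec:lower}
In this section, we reduce short formulas to uncolored Arc Kayles. The players are now called $1$ and $2$, and player $1$ moves first.

In the intended play, the players first write an assignment by deleting vertices of a large independent set. Each move uses one cover vertex and stores about $\log N-3\log\log N$ bits. They then verify what has been written, using only $O(N/\log^2N)$ further cover vertices. We reach this behavior through two auxiliary games. The first provides winning conditions for both players, and the second provides a fixed order of moves.

\subsection{Target games}
A \emph{target game} has a set $F$ of \emph{cells} and a set $T$ of \emph{tokens}, where $\card T$ is even. Each token $t$ has a list $L(t)\subseteq F$. Each player owns some nonempty subsets of $F$, called \emph{targets}. A set owned by both players counts as two targets.

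A move spends an unspent token $t$ and deletes at most one remaining cell of $L(t)$. A set of cells is \emph{cleared} once all its cells have been deleted. The game stops as soon as a target is cleared, and its owner wins. If one move clears targets of both players, the player who made that move loses.

The special vertex $s$ in the next proof, and the way in which it punishes unintended moves, come from Bonnet~\cite{Bonnet}. In his construction only one player profits from a cleared set. We replace his biclique by cycles of two lengths, which lets both players own targets at a cost of one cover vertex per token.

\begin{lemma}\label{lem:target}
Given a target game with $m$ targets, one can construct in polynomial time a graph $G$ with $\tau\le\card T+8m+3$ and the following property. A player who can force a win of the target game with at least one token unspent at the end wins Arc Kayles on $G$.
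\end{lemma}
\begin{proof}
The graph has a vertex for each cell and each token, and each token $t$ is joined to the cells of $L(t)$. For each target $W$ we add a cycle, of length $8$ if player $1$ owns $W$ and of length $4$ if player $2$ owns it. One vertex $c_W$ of this cycle is joined to all cells of $W$. We also add two adjacent vertices $p,p'$.

Let $C$ consist of the tokens, the cycle vertices, and $p,p'$. We attach a new leaf to each vertex of $C$, and write $a_W$ for the leaf attached to $c_W$. Finally, we add a vertex $s$ joined to a new leaf $s'$, to all tokens, and to all vertices $a_W$. The set $C\cup\{s\}$ is a vertex cover of the stated size.

Call a move \emph{ordinary} if it matches a token to its leaf or to a cell. Ordinary moves correspond exactly to the moves of the target game. Consider a position reached by ordinary moves, with $r$ tokens left. It is the turn of player $1$ exactly when $r$ is even.

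By (\ref{eq:kayles}), the Kayles moves on a cycle of length $4$ lead to $P_3$ and $P_2$, of values $3$ and $2$. On a cycle of length $8$ they lead to $P_7$ and $P_6$, of values $2$ and $3$. So both cycles have value $0$. The edge $\{p,p'\}$ has value $2$, and its moves lead to values $0$ and $1$. The tokens together have value $r\bmod2$. We now examine all moves that are not ordinary, applying Lemma~\ref{lem:leaf} once $s$ has been deleted.

\begin{enumerate}
\item \emph{The move matches $s$ to $s'$ or to a token.} The result has value $2$ or $3$, so the mover loses.
\item \emph{The move deletes a cycle vertex, $p$, or $p'$.} Afterwards, the remains of the cycles and of $\{p,p'\}$ have total Kayles value $0$ or $1$. If $r\ge1$, the opponent can match $s$ to $s'$ or to a token, and so choose the parity of the number of tokens. One choice gives value $0$, so the mover loses.
\item \emph{The move is $\{s,a_W\}$, and $W$ is not cleared.} The opponent can match $c_W$ to a cell or to a neighbor on its cycle. Lemma~\ref{lem:leaf} applies after either reply. One reply leaves a path of value $2$ and the other a path of value $3$, so one of them gives total value $0$. The mover loses.
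\item \emph{The move is $\{s,a_W\}$, and $W$ is cleared.} The only neighbors of $c_W$ now lie on its cycle, so Lemma~\ref{lem:leaf} applies with $c_W$ left out of the cover. The value is $2\oplus2\oplus(r\bmod2)$ if player $1$ owns $W$, and $3\oplus2\oplus(r\bmod2)$ if player $2$ owns it. Thus the mover wins if and only if he owns $W$.
\end{enumerate}

Let player $i$ follow his winning strategy for the target game. While that game is running, a token remains and no target is cleared, so any move of the opponent that is not ordinary loses. Suppose the target game ends. If the opponent made the last move, then a target $W$ of player $i$ is cleared, and player $i$ wins by $\{s,a_W\}$. If player $i$ made the last move, then a target $W$ of his is cleared, no target of the opponent is cleared, and a token remains. The opponent either makes a losing move from the list above, or makes an ordinary move. In the latter case player $i$ wins by $\{s,a_W\}$.
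\end{proof}

\subsection{Two-phase games}
A \emph{two-phase game} has a set $F$ of cells, a subset $F_0\subseteq F$, an even number $\ell_0$ given in unary, lists $L_1,\dots,L_h\subseteq F$, and a \emph{payoff} circuit $\Psi$. Each input of $\Psi$ is a \emph{test} of the form ``$W$ is cleared'' for an explicitly given set $W\subseteq F$. A test contributes $1$ to $\card\Psi$, however large $W$ is.

In the first phase, the players move alternately, and each move deletes at most one cell of $F_0$. Player $1$ may end this phase before any of his moves, and it ends in any case after $\ell_0$ moves. The second phase has $h$ steps. Step $j$ belongs to player $1$ if $j$ is odd and to player $2$ otherwise, and it deletes at most one cell of $L_j$. Player $1$ wins if $\Psi$ is true at the end, and player $2$ wins otherwise.

Inserting steps with empty lists lets us assign the steps to the players in any pattern, while at most doubling $h$. A step whose list is a single new cell lets its player \emph{announce a bit}, which the payoff can read by one test.

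\begin{lemma}\label{lem:phase}
Given a two-phase game, one can construct in polynomial time an instance of Arc Kayles with the same winner and with $\tau\le\ell_0+O(h+\card\Psi)$.
\end{lemma}
\begin{proof}
We first simplify the payoff by Tseitin's method~\cite{Tseitin}. Append steps in which player $2$ announces a value for each gate of $\Psi$. The new payoff states that the output is announced to be true, or that the value of some gate is inconsistent with the values of its predecessors. Player $2$ can make this false exactly when $\Psi$ is false. We may thus assume that the payoff is a disjunction of $O(\card\Psi)$ \emph{terms}, each a conjunction of at most three tests or negated tests. This adds $O(\card\Psi)$ steps. We still write $h$ for the number of steps, and we may assume that $h$ is odd.

\medskip\noindent\emph{Construction.}
We build a target game. It has $\ell_0$ \emph{free} tokens with list $F_0$, and tokens $t_1,\dots,t_{h+5}$, where $t_j$ has list $L_j$ for $j\le h$ and the empty list otherwise. The number of tokens is even.

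A \emph{challenge} is a triple $(i,t,u)$, by which player $i$ asserts that token $t$ is unspent and token $u$ is spent. We use the following challenges:
\begin{enumerate}
\item[(C1)] $(i,t_{j-1},t_j)$ for $i\in\{1,2\}$ and $2\le j\le h+5$;
\item[(C2)] $(i,t_{j+1},t_j)$ for $j\in[h]$, where $i$ is the player of step $j$;
\item[(C3)] $(1,t_{h+2},t_{h+1})$;
\item[(C4)] the \emph{final} challenge $\chi^*=(2,t_{h+1},t_h)$.
\end{enumerate}
We add new cells, called \emph{control cells}, to the lists, and define the targets as follows.
\begin{itemize}
\item Four cells $\omega_1,\dots,\omega_4$ are added to every list. Player $1$ owns $\{\omega_1,\omega_2\}$ and $\{\omega_3,\omega_4\}$. Player $2$ owns $\{\omega_2,\omega_3\}$ and $\{\omega_4,\omega_1\}$.
\item For each challenge $\chi=(i,t,u)$, a cell $\alpha_\chi$ is added to the list of $t$ and a cell $\beta_\chi$ to the list of $u$. Player $i$ owns $\{\alpha_\chi,\omega_i\}$, and his opponent owns $\{\alpha_\chi,\beta_\chi\}$.
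\item For each term $Q$, a cell $\delta_Q$ is added to every list. Player $1$ owns the union of $\{\alpha_{\chi^*},\delta_Q\}$ with all sets tested positively in $Q$. For each set $W$ tested negatively in $Q$, player $2$ owns $\{\alpha_{\chi^*},\delta_Q\}\cup W$.
\item For each cell $x$ of the form $\beta_\chi$ or $\delta_Q$ and each $i\in\{1,2\}$, player $i$ owns $\{x,\omega_i\}$.
\end{itemize}
There are $O(h+\card\Psi)$ targets. Every target contains exactly two control cells. Apart from the pairs $\{\alpha_{\chi^*},\delta_Q\}$, each pair of control cells lies in at most one target.

A position is \emph{quiet} if no control cell has been deleted. In a quiet position, the challenge $\chi=(i,t,u)$ is \emph{valid} if player $i$ is to move, $t$ is unspent, and $u$ is spent. Player $i$ \emph{makes} the challenge by spending $t$ to delete $\alpha_\chi$. In the next two claims we assume that tokens do not run out, which we check at the end.

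\medskip\noindent\emph{Claim A. A player who deletes a control cell in a quiet position, other than by making a valid challenge, loses on the next move.}

Let $x$ be the cell, and let $i$ be the other player. If $x$ is an $\omega$-cell, player $i$ completes his own pair of $\omega$-cells containing $x$. If $x$ is a $\beta$-cell, a $\delta$-cell, or the $\alpha$-cell of a challenge of player $i$, he deletes $\omega_i$. Otherwise $x=\alpha_\chi$ for a challenge $\chi=(3-i,t,u)$ that was not valid. Then $u$ is unspent, and player $i$ uses it to delete $\beta_\chi$. In each case exactly one target is cleared, and player $i$ owns it.

\medskip\noindent\emph{Claim B. A player who makes a valid challenge $\chi$ wins within two further moves, unless $\chi=\chi^*$ and the payoff is true. In that case player $1$ wins on the next move.}

In the exceptional case, player $1$ deletes $\delta_Q$ for a true term $Q$. This clears a target of his and none of player $2$.

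In all other cases, let $i$ be the challenger and consider the reply. It cannot delete $\beta_\chi$, because the only token that lists this cell is spent. So the reply can clear a target in only two ways. One is to delete $\omega_i$, and then player $i$ wins. The other requires $\chi=\chi^*$ and deletes some $\delta_Q$. Since $Q$ is false, this clears either no target or some target of player $2$. In the latter event player $2$ wins, as player $1$ made the move.

Suppose now that the reply clears no target. If it deleted an $\omega$-cell, player $i$ completes his own pair of $\omega$-cells containing that cell. He wins, because no target of the opponent contains both $\alpha_\chi$ and an $\omega$-cell. Otherwise player $i$ deletes $\omega_i$ and clears $\{\alpha_\chi,\omega_i\}$. He wins again, because the only target of the opponent that contains $\omega_i$ is a pair of $\omega$-cells. This proves Claim~B.

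\medskip\noindent\emph{Simulation.}
We represent a move of the first phase by spending a free token, and step $j$ by spending $t_j$. Player $1$ ends the first phase by spending $t_1$. As $\ell_0$ is even, player $2$ always finds a free token in the first phase. Consider a position reached in this way in which $j$ steps have been played, where $0\le j\le h$. It is quiet, and no challenge is valid in it, except $\chi^*$ when $j=h$.

Consider a move that does not represent a move of the two-phase game. If it deletes a control cell and is not the final challenge at $j=h$, it loses by Claim~A. If it deletes no control cell, it is of one of the following kinds, and it gives the opponent a valid challenge.
\begin{itemize}
\item It spends $t_{j'}$ with $j'\ge j+2$. Then (C1) applies.
\item We have $j=0$, and player $2$ spends $t_1$. Then (C2) applies for step $1$.
\item We have $j\ge1$, and the move spends a free token. Then (C2) applies for step $j$.
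\item We have $j=h$, and player $2$ spends $t_{h+1}$. Then (C3) applies.
\end{itemize}
All these moves lose by Claim~B. After step $h$, player $2$ is therefore left with the final challenge, and by Claim~B it wins exactly when the payoff is false.

Hence the winner of the two-phase game wins the target game. He does so at most four moves after the last simulated position, in which $t_{h+1},\dots,t_{h+5}$ are unspent. So tokens never run out, one remains at the end, and Lemma~\ref{lem:target} applies.
\end{proof}

\subsection{Verification in the second phase}
We next show that $O(\rho)$ steps suffice to check any logarithmic-space property of $\rho^2$ cells and $\rho^3$ fixed bits. The bisection of computations in the proof is the classical one of Savitch~\cite{Savitch}, in the game form of Chandra, Kozen, and Stockmeyer~\cite{CKS}.

\begin{lemma}\label{lem:verify}
Fix a deterministic logarithmic-space machine $\mathcal M$. Given a power of two $\rho\ge2$, a string $w\in\{0,1\}^{\rho^3}$, and an even number $\ell_0$ in unary, one can construct in polynomial time a two-phase game with $F_0=[\rho]^2$ and $h+\card\Psi=O(\rho)$ that has the following property. If the first phase deletes the set $D$, then player $1$ wins the second phase if and only if $\mathcal M$ accepts $w$ followed by the characteristic vector of $D$.
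\end{lemma}
\begin{proof}
We extend $F_0$ to a grid of cells $[2\rho]\times[\rho]$, where $(r,c)$ lies in row $r$ and column $c$. Each input bit of $\mathcal M$ gets an \emph{address} $(b,r,c)\in[\rho]\times[2\rho]\times[\rho]$. The bit of the cell $(r,c)\in F_0$ gets $(1,r,c)$. The bits of $w$ get the addresses with $r>\rho$, in lexicographic order. Let $X_b$ be the set of cells $(r,c)$ with $r>\rho$ such that $w$ has a $1$ at $(b,r,c)$. Then
\begin{equation}\label{eq:bit}
\text{the input bit with address $(b,r,c)$ is $1$}\iff(r,c)\in D\cup X_b.
\end{equation}

Encode the configurations of $\mathcal M$, including the position of the input head, by strings of $\sigma=O(\log\rho)$ bits. We may assume that there is a single accepting configuration. Let $\nxt(\kappa,\xi)$ be the successor of the configuration $\kappa$ when the scanned bit is $\xi$. Halting configurations and malformed strings are their own successors. When no input bit is scanned, $\xi$ is ignored, and we regard the first input bit as scanned. The machine accepts exactly when $2^\sigma$ transitions lead from the initial configuration to the accepting one.

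\medskip\noindent\emph{Bisection.}
The second phase starts with $\sigma$ rounds, which update a pair $(\kappa,\kappa')$. At the start, the pair consists of the initial and the accepting configuration. In each round, player $1$ announces a string $\mu$ of $\sigma$ bits. Player $2$ then announces one bit, which replaces the pair by $(\kappa,\mu)$ or by $(\mu,\kappa')$.

Call the pair after $j$ rounds \emph{correct} if $2^{\sigma-j}$ transitions lead from $\kappa$ to $\kappa'$. Player $1$ can keep a correct pair correct by announcing the true midpoint. Player $2$ can keep an incorrect pair incorrect, since at least one half is incorrect. From now on $(\kappa,\kappa')$ is the final pair, and $(b^*,r^*,c^*)$ is the address scanned in $\kappa$. It remains to read that bit.

\medskip\noindent\emph{Reading.}
Each player $i$ receives $2\rho$ further steps, in any fixed order. For each $c\in[\rho]$, he has a step whose list is column $c$ together with a new cell $e^i_c$. For each $b\in[\rho]$, he has a step whose list is $X_b$ together with a new cell $g^i_b$. Player $i$ \emph{complies} if he deletes $e^i_{c^*}$ and all $g^i_b$ with $b\ne b^*$. Let $\xi=1$ if row $r^*$ is cleared at the end, and $\xi=0$ otherwise. The payoff is
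\[
(\text{player $1$ complies})\wedge\bigl((\text{player $2$ does not comply})\vee(\nxt(\kappa,\xi)=\kappa')\bigr).
\]

Either player can use the following strategy. He complies. In his step for a column $c\ne c^*$, he deletes $(r^*,c)$ if it remains. In his step for $X_{b^*}$, he deletes $(r^*,c^*)$ if it remains and belongs to $X_{b^*}$.

Suppose one player does this. If the other does not comply, the complying player wins. If both comply, we claim that $\xi$ is the scanned bit. If that bit is $1$, the strategy clears row $r^*$ by (\ref{eq:bit}). If it is $0$, then $(r^*,c^*)\notin D\cup X_{b^*}$. This cell could then be deleted only in a step for column $c^*$ or for some $X_b$ with $b\ne b^*$. Compliance uses all these steps on other cells, so row $r^*$ is not cleared. Hence player $1$ wins if the final pair is correct, and player $2$ wins otherwise.

\medskip\noindent\emph{Size.}
There are $O(\sigma^2+\rho)=O(\rho)$ steps. The tests concern the announced bits, the $4\rho$ cells $e^i_c$ and $g^i_b$, and the $2\rho$ rows. The final pair, its address, and $\nxt$ are computed by circuits of size $\sigma^{O(1)}=O(\rho)$. Each of $b^*,r^*,c^*$ is converted from binary to an indicator vector by a decoder tree with $O(\rho)$ gates. From these vectors, $\xi$ and the two compliance conditions take $O(\rho)$ further gates.
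\end{proof}

\subsection{Reduction from quantified Boolean formulas}
It remains to write an assignment in the first phase. The difficulty is that a long quantifier block belongs to one player, while the other player makes half of the moves. Wasting those moves would lose a factor of two in the exponent. We avoid this by letting the choosing player put information into the \emph{order} of his moves, and by forcing his opponent to record that order.

Let $\Phi$ be a short formula with $N$ variables and $q$ blocks, where $N$ is large. Let $d$ be the largest power of two not exceeding $N/\lceil\log N\rceil^3$, and let
\[
\lambda=\log d=\log N-3\log\log N-O(1).
\]
Cut each block into \emph{chunks} of $2\lambda$ variables, filling up its last chunk with dummy variables. The number $\ell$ of chunks satisfies $N/(2\lambda)\le\ell\le N/(2\lambda)+q$. We identify an assignment to chunk $j$ with a pair $(x_j,y_j)\in[d]^2$. The \emph{chooser} of a chunk is player $1$ if the chunk is existential, and player $2$ otherwise.

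Divide the chunks into groups of $d$ consecutive chunks, where the last group may be smaller. Give each group its own ordered set of $2d$ \emph{slots}. We use the following \emph{named cells}:
\begin{itemize}
\item a \emph{value cell} $\mathrm{val}(u,y)$ for each slot $u$ and each $y\in[d]$;
\item a \emph{record cell} $\mathrm{rec}(j,u)$ for each chunk $j$ and each slot $u$ of its group;
\item $q+1$ \emph{filler cells} and two \emph{poison cells}.
\end{itemize}
Since $d\le\ell=O(N/\log N)$, there are $O(\ell d)=O(N^2/\log^4N)$ named cells.

The \emph{transcript} of an assignment is a sequence of distinct cells, whose odd entries belong to player $1$ and whose even entries belong to player $2$. It is built by the following steps for $j=1,\dots,\ell$.
\begin{enumerate}
\item If the next entry does not belong to the chooser of chunk $j$, append the next unused filler.
\item Among the slots of the group of $j$ other than $u_1,\dots,u_{j-1}$, let $u_j$ be the $x_j$-th. It exists because more than $d$ slots are left.
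\item Append $\mathrm{val}(u_j,y_j)$ and then $\mathrm{rec}(j,u_j)$.
\end{enumerate}
At the end, append one more filler if the length is odd. Fillers occur only at the start of a block or at the very end. All transcripts have the same pattern of cell types, and the same even length
\begin{equation}\label{eq:length}
\ell_0\le2\ell+q+1\le N/\lambda+3q+1.
\end{equation}
A set of cells is \emph{regular} if it is the set of entries of a prefix of some transcript.

\begin{lemma}\label{lem:regular}
A regular set determines its prefix. If $D\subset D'$ are regular and $\card{D'}=\card D+1$, then the prefix of $D'$ extends that of $D$.
\end{lemma}
\begin{proof}
The size of a regular set determines the types of its entries, and also its fillers. The record of chunk $j$ determines $u_j$. It thereby determines the value cell of chunk $j$, since the set has only one value cell with slot $u_j$. At most one value cell has no record, and it is then the last entry. This proves the first statement.

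For the second statement, every chunk recorded in $D$ has the same record and the same value cell in $D'$. Suppose the prefix of $D$ ends with the value cell of chunk $j$. Then the prefix of $D'$ ends with the record of chunk $j$, so $D$ and $D'$ have the same value cells. They agree on chunks $1,\dots,j-1$, and hence also on the value cell of chunk $j$.
\end{proof}

We call a set $D$ of cells \emph{accepted} if one of the following holds:
\begin{enumerate}
\item[(a)] $D$ is regular of size $\ell_0$, and its assignment satisfies the matrix of $\Phi$;
\item[(b)] $D$ is not a regular set of even size, but removing at most one cell from $D$ gives a regular set of odd size.
\end{enumerate}
Condition (b) expresses that player $2$ has just departed from the transcript.

\begin{lemma}\label{lem:write}
Consider a first phase with at most $\ell_0$ moves on a set $F_0$ that contains all named cells. If $\Phi$ is true, player $1$ can force the deleted set to be accepted. If $\Phi$ is false, player $2$ can force it not to be accepted.
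\end{lemma}
\begin{proof}
By Lemma~\ref{lem:regular}, as long as every move deletes a cell and keeps the deleted set regular, the players write a transcript entry by entry. The chunks are then assigned in the order of the quantifiers, and each chooser can give his chunk any assignment.

Let $\Phi$ be true. Player $1$ writes his entries, assigning his chunks by a winning strategy for $\Phi$. After each of his moves, the deleted set is regular of odd size. If the reply does not produce a regular set of even size, then (b) holds and he ends the phase. If this never happens, then (a) holds after $\ell_0$ moves.

Let $\Phi$ be false. Player $2$ writes his entries by a strategy that falsifies the matrix, for as long as each move of player $1$ produces a regular set of odd size. During this time, player $1$ always faces a regular set of even size that does not satisfy (a). Such a set is not accepted.

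Suppose that player $1$ now produces a set $D'$ that is not regular of odd size. This includes the case where he deletes nothing. At most one poison cell is in $D'$, so player $2$ can delete a poison cell $x$. The set $D'\cup\{x\}$ is not regular. The only cell whose removal could make it regular is $x$, and this leaves $D'$. Thus $D'\cup\{x\}$ is not accepted. If the phase continues, player $2$ has another move before it can end, and he uses it to make sure that both poison cells are deleted. No set containing both is accepted.
\end{proof}

\begin{theorem}\label{thm:reduction}
Given a short quantified Boolean formula $\Phi$ with $N$ variables, one can construct in polynomial time a graph $G$ with
\[
\tau\le\frac{N}{\log N-3\log\log N}+O\!\left(\frac{N}{\log^2N}\right)\qquad(N\to\infty)
\]
such that the first player wins Arc Kayles on $G$ if and only if $\Phi$ is true.
\end{theorem}
\begin{proof}
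Formulas with boundedly many variables can be evaluated directly, so let $N$ be large. Let $\rho$ be the least power of two such that $\rho\ge2N/\log^2N$ and $\rho^2$ is at least the number of named cells. Then $\rho=O(N/\log^2N)$. Place the named cells in $F_0=[\rho]^2$ in lexicographic order. Since $\Phi$ is short, we can pad its encoding by $10\cdots0$ to a string $w$ of $\rho^3$ bits.

We claim that one fixed machine decides, in logarithmic space, whether $D$ is accepted when given $w$ and $D$. The parameters, the pattern of the transcripts, and the locations of the named cells are obtained from the quantifier prefix by counting. The pattern and the size of $D$ tell which fillers and how many value and record cells $D$ should contain. The set is regular exactly when $\card D\le\ell_0$ and all of the following hold:
\begin{itemize}
\item it consists of these fillers and these numbers of value and record cells;
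\item each chunk whose record is due has exactly one record;
\item the recorded slots are distinct, and each occurs in exactly one value cell;
\item the remaining value cell, if any, uses an unrecorded slot of the group of the next chunk;
\item the slot of each chunk $j$ has rank $x_j\le d$ among the slots of its group not used by earlier chunks.
\end{itemize}
A constant number of counters suffices for these checks, and for recomputing the value of any variable on demand. So the matrix can be evaluated in logarithmic space, which settles (a). For (b), we loop over the cell to be removed. This proves the claim.

Apply Lemma~\ref{lem:verify} to this machine, $w$, and $\ell_0$. By Lemma~\ref{lem:write}, player $1$ wins the resulting two-phase game if and only if $\Phi$ is true. Lemma~\ref{lem:phase} turns it into an instance of Arc Kayles with the same winner. By (\ref{eq:length}),
\[
\tau\le\ell_0+O(\rho)\le\frac N\lambda+O\!\left(\frac N{\log^2N}\right)=\frac{N}{\log N-3\log\log N}+O\!\left(\frac{N}{\log^2N}\right).\qedhere
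\]
\end{proof}

The consequences below hold for Colored Arc Kayles too, since it contains Arc Kayles. The reduction uses gray edges, so we do not claim them for BW-Arc Kayles.

\begin{corollary}\label{cor:time}
There is an absolute constant $c_0$ such that the following hold for all constants $c>0$ and $0<\varepsilon\le1$.
\begin{enumerate}
\item[(i)] If Arc Kayles can be solved in time $O^*(\tau^{c\tau})$, then short formulas can be decided in time $2^{(c+o(1))N}$.
\item[(ii)] If Arc Kayles can be solved in time $O^*((\varepsilon\tau/\ln^2\tau)^\tau)$, then short formulas can be decided in time $O(2^{N-(\log(1/\varepsilon)-c_0)N/\log N})$.
\end{enumerate}
In particular, time $O^*(2^{o(\tau\log\tau)})$ for Arc Kayles gives time $2^{o(N)}$ for short formulas, and time $O^*((o(\tau/\ln^2\tau))^\tau)$ gives time $2^{N-\omega(N/\log N)}$.
\end{corollary}
\begin{proof}
Put $B=\log N-3\log\log N$, and let $k=N/B+O(N/\log^2N)$ be the bound of Theorem~\ref{thm:reduction}, chosen so that $k\ge N/B$. Both running times are eventually increasing in $\tau$, so we may evaluate them at $k$. Statement (i) follows from $k\log k=(1+o(1))N$. For (ii), we have $\log(k/\ln^2k)=B+O(1)$, and thus
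\[
k\log\frac{\varepsilon k}{\ln^2k}=kB+O(k)-k\log\frac1\varepsilon\le N+O\!\left(\frac N{\log N}\right)-\frac{N}{\log N}\log\frac1\varepsilon.
\]
The hidden constants do not depend on $\varepsilon$, and polynomial factors are $2^{o(N/\log N)}$. The last statement follows by applying (i) and (ii) to one algorithm with arbitrarily small $c$ and $\varepsilon$.
\end{proof}

In the rest of this section, we turn to kernels. A \emph{compression} is a polynomial-time many-one reduction to an arbitrary language, so every kernel is a compression. Dell and van Melkebeek~\cite{DvM} prove the following for every integer $r\ge3$ and every $\varepsilon>0$: unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, the satisfiability of $r$-CNF formulas with $v$ variables has no compression to $O(v^{r-\varepsilon})$ bits.

\begin{corollary}\label{cor:kernel}
Unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$, Arc Kayles has no compression, and hence no kernel, of $O(\tau^{3-\varepsilon})$ bits for any $\varepsilon>0$.
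\end{corollary}
\begin{proof}
We may assume $\varepsilon<1$. After repeated clauses are removed, a $3$-CNF formula with $v$ variables has $O(v^3\log v)$ bits. Add unused variables until there are $N=\lceil v\log^3v\rceil$, and quantify all of them existentially. As $N^3/\log^6N=\Theta(v^3\log^3v)$, the result is short for large $v$. Theorem~\ref{thm:reduction} gives an equivalent instance of Arc Kayles with $\tau\le N$. The assumed compression would reduce it to $O(N^{3-\varepsilon})=O(v^{3-\varepsilon/2})$ bits.
\end{proof}

\begin{remark}
The nearly cubic bound on the length in Theorem~\ref{thm:reduction} cannot be raised to $N^{3+\varepsilon}$ for any $0<\varepsilon<1$, unless $\mathrm{coNP}\subseteq\mathrm{NP/poly}$. Otherwise we could pad a $4$-CNF formula with $v$ variables to $N=v^{4/(3+\varepsilon)+o(1)}$ variables, apply the reduction, and then apply the kernel of Remark~\ref{rem:kernel}. This would compress it to $v^{12/(3+\varepsilon)+o(1)}$ bits, and $12/(3+\varepsilon)<4$.
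\end{remark}

\end{document}
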